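# RELATIVE BANDWIDTH FLOORS AND GEOMETRIC CONVERGENCE OF PARZEN-TYPE SAMPLERS IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-structured Parzen estimator (TPE) computes its kernel bandwidths from its $M$ best observations and ranks $k$ candidates by a density ratio. We study its rate of convergence for fixed $M$, on noiseless continuous objectives on a box with a unique, interior, nondegenerate maximizer. Implementations clip the bandwidths from below at a fraction of the box, which limits TPE to the exponent of random search. We prove that clipping instead at a fraction $c$ of the current range of the good set gives almost sure convergence to the global maximum at a *geometric* rate, whatever the denominator of the ratio. For the standard bandwidth rules with equal weights, this holds for every $c>0$ once $M$ is large in terms of $c$, $k$, the dimension and the condition number of the Hessian. In the univariate form of TPE it also holds for every $M\ge5$ once $c\ge20k5^k$. With no clip and $M\geq3$, the univariate form has expected gap $O(j^{-2/k})$ after $j$ evaluations, an exponent that does not depend on the dimension. Sufficiently undersmoothed bandwidths give only polynomial rates. The results are asymptotic, and the constants are not of practical size.

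*2020 Mathematics Subject Classification.* Primary 90C26; Secondary 90C56, 60G42, 62G07.

*Key words and phrases.* Global optimization, tree-structured Parzen estimator, bandwidth selection, geometric convergence.

## 1. Introduction

A black-box optimizer must locate the best basin and then refine its solution inside it. For evolution strategies the second task is well understood. Step-size control yields geometric convergence on large classes of unimodal functions [10, 11, 12], and Gissler [13] recently obtained it, with high probability, for runs started near a nondegenerate local optimum of a multimodal function. Much less is known for the tree-structured Parzen estimator (TPE) [3], the sampler behind Hyperopt and Optuna [4, 5]. Watanabe et al. [7] treat an $\epsilon$-greedy variant on countable spaces. The regret bounds of [8] concern a relative of TPE in which a classifier replaces the kernel estimates.

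The closest work is that of Lee [1], who relates TPE to the adaptive Gaussian mixture (AGM) algorithm [2]. Lee proves almost sure convergence whenever the sampling density has a non-summable lower bound, called an exploration floor. That argument gives no local speed-up. Its concluding section asks for an adaptive bandwidth that keeps the guarantee, for rates, and for an account of components such as candidate ranking and per-dimension bandwidths.

The methods used for evolution strategies do not apply directly. TPE has no step-size variable: its scales are read off a finite archive, and removing one point can collapse them. Moreover, its ranking step depends on the whole history, so the normalized archive is not a Markov chain.

We address three questions. **RQ1 (speed):** can a bandwidth computed from the good set alone make TPE converge geometrically to the global optimum? **RQ2 (existing rules):** what rate do the published bandwidth rules guarantee? **RQ3 (limits):** can the bandwidth be taken arbitrarily small relative to the good set?

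Throughout, the good set has fixed size and the objective is noiseless, with a unique, interior, nondegenerate maximizer.

*First*, we prove geometric convergence under a *relative floor*, which requires each bandwidth to be at least $c$ times the range of the good set (Theorem 3.2). Any $c>0$ suffices when the good set is large enough for the problem. In the univariate form, an explicit large $c$ works for all dimensions and objectives at once. The number of candidates is any fixed integer, and the denominator is arbitrary. To our knowledge this is the first geometric rate for a sampler of the TPE type.

*Second*, for the univariate form with its published bandwidth rules and no clip, we prove an expected gap of $O(j^{-2/k})$ in every dimension $n$ (Theorem 3.8). Random search has exponent $2/n$, so this improves on it when $k<n$.

*Third*, we show that no bandwidth rule is faster than geometric, and that a clip at a fixed level cannot beat the exponent $2/n$ (Proposition 3.9). Sufficiently narrow bandwidths give only polynomial rates, and the exponent $2/k$ is attained for a suitable denominator (Proposition 3.10).

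Several ideas are borrowed. Drift analysis of a normalized step size comes from the theory of evolution strategies [11]. Measuring progress by hits of the current level set comes from pure adaptive search [15]. Widening a fitted model to avoid premature convergence is a known heuristic [9, 14]. The new ingredients are a rank-discounted range, which serves as the Lyapunov function, and a bound on how often the upper half of the good set is nearly tied.

Section 2 defines the sampler, Section 3 contains the theory, and Section 4 lists what remains open. Appendix A proves Proposition 3.10.

## 2. Preliminaries

**2.1. The TPE sampler.** We maximize $r$ on $Q=[0,1]^n$. The evaluated points are $q^1,q^2,\dots$, the history is $\mathcal F_j$, and $Y_j=\max_{s\le j}r(q^s)$. We write $\mathbb P_j$ and $\mathbb E_j$ for conditioning on $\mathcal F_j$. Fix $M\ge2$ and $k\ge1$. The first $j_0\ge M$ points may come from any rule whose conditional laws have densities. This covers the start-up phase of Hyperopt and Optuna, whose good sets grow until they reach 25 points [6].

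For $j\ge j_0$, the *good set* consists of the $M$ best points $x^1,\dots,x^M$, listed best first. Suppressing $j$, we write
$$z=x^1,\qquad y=q^{j+1},\qquad \rho_i=\max_a x^a_i-\min_a x^a_i,\qquad D=\max_i\rho_i,\qquad \rho_{\min}=\min_i\rho_i .$$
A prime marks the value of a quantity at iteration $j+1$. We call $y$ *admitted* if it enters the good set.

For $1\le a\le M$, let $K_{a,i}$ be the normal density with mean $x^a_i$ and bandwidth $\sigma_{a,i}\in(0,1]$, truncated to $[0,1]$ and renormalized. Let $K_{0,i}$ be a prior density with values in $[1/2,2]$. The weights $w_0,\dots,w_M$ sum to one and are bounded below by a constant $w>0$. TPE has two forms.

- *Univariate form* [3, 4]. Independently for each $i$, draw $k$ candidates from $l_i=\sum_a w_aK_{a,i}$. Let $y_i$ be the candidate that maximizes $l_i/g_i$.
- *Multivariate form* [6, 9]. Draw $k$ candidates from $l=\sum_a w_a\prod_iK_{a,i}$. Let $y$ be the candidate that maximizes $l/g$. For $k=1$ this is AGM with a prior and per-coordinate bandwidths.

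Weights, bandwidths and denominators may depend on the history in any measurable way. In practice $g_i$ and $g$ are kernel estimates built from the remaining points.

Since the selected point is one of the candidates, the two forms satisfy, respectively,
$$l_i(J)^k\le\mathbb P_j(y_i\in J)\le k\,l_i(J),\qquad\qquad l(A)^k\le\mathbb P_j(y\in A)\le k\,l(A).\tag{1}$$
The lower bound appears in [1, Remark 3.11]. As $l_i$ is a marginal of $l$, the bound $\mathbb P_j(y_i\in J)\le k\,l_i(J)$ holds in both forms. Truncation multiplies a normal density by a factor in $[1,3]$, so $K_{a,i}\le2/\sigma_{a,i}$. We write $\varphi$ for the standard normal density.

Two bandwidth rules are standard [6]. The *nearest-neighbour rule* of [3] sorts the $x^a_i$ and gives each point the larger of its two adjacent gaps. Implementations treat the two extreme points differently, and we allow those points any bandwidth. *Scott's rule* takes a multiple of the sample standard deviation, which gives $\sigma_{a,i}\le\rho_i$. Implementations then clip the bandwidth from below at a fraction of the side of the box.

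**2.2. Assumptions.** The following hold throughout.

**Assumption 1.** *The objective $r$ is continuous and has a unique maximizer $q^*$, which lies in the interior of $Q$.*

**Assumption 2.** *Near $q^*$, $r$ is twice continuously differentiable with negative definite Hessian.*

Put $\Delta=r(q^*)-r$, and let $\Lambda$ be twice the condition number of the Hessian at $q^*$. After rescaling $r$, there is a closed ball $U\subset Q$ centered at $q^*$ on which $I\preceq\nabla^2\Delta\preceq\Lambda I$. On $U$,
$$\tfrac12|q-q^*|^2\le\Delta(q)\le\tfrac\Lambda2|q-q^*|^2,\qquad|\nabla\Delta(q)|^2\ge2\Delta(q).\tag{2}$$
Define
$$T=\Delta(x^M),\qquad R=\sqrt T,\qquad S=T-\Delta(z),\qquad G=\sum_i|\partial_i\Delta(z)|\,\rho_i .$$
The threshold $T_j$ is nonincreasing and bounds the gap $r(q^*)-Y_j$. It is at most $t$ as soon as $M$ evaluated points have $\Delta\le t$.

Fix $T_*\in(0,1]$ so small that $U$ contains $\{\Delta\le T_*\}$ and the ball of radius $20\sqrt{nT_*}$ about $q^*$. The *local phase* begins when $T_j\le T_*$. By (1) and the prior component, each iteration hits $\{\Delta\le T_*\}$ with probability bounded below. The time at which the local phase begins therefore has an exponential tail.

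From now on we work in the local phase, conditionally on the history at its start. Almost surely the good points have distinct values and distinct coordinates. By (2) they lie within $\sqrt2R$ of $q^*$, so $D\le3R$.

We use two standard facts [16]. A nonnegative supermartingale is almost surely bounded. The averages of a martingale difference sequence that is bounded in $L^2$ tend to zero almost surely.

## 3. Convergence theory

**3.1. Samplers with a relative floor.**

**Definition 3.1 (Relative floor).** *Fix $B\ge1$, and call $K_{a,i}$ with $a\geq1$* local *if $\sigma_{a,i}\le B\rho_i$. A sampler has* relative floor $c>0$ *if, at every iteration:*

- *$\sigma_{a,i}\ge\min(1,c\rho_i)$ for all $a$ and $i$;*
- *in each coordinate, the local kernels have total weight at least $1/2$.*

*In the multivariate form, we require that the kernels that are local in every coordinate have total weight at least $1/2$.*

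**Theorem 3.2 (Geometric convergence).** *Let Assumptions 1–2 hold, and let the sampler have relative floor $c$. Suppose that either*

*(a) $M\ge M_0$, where $M_0$ depends only on $c,B,k,n,\Lambda$; or*

*(b) the sampler is univariate and $c\ge20k5^k$.*

*Then there is a constant $\kappa>0$ such that, for every choice of denominators,*
$$\limsup_{j\to\infty}\frac1j\log\big(r(q^*)-Y_j\big)\le-\kappa\qquad\text{almost surely.}$$

We prove three lemmas first. Decrease $T_*$ so that $c\rho_i\le1$ in the local phase. By (1), if every local kernel in coordinate $i$ gives mass at least $m$ to an interval $J_i$, for each $i$, then in both forms
$$\mathbb P_j\Big(y\in\prod_iJ_i\Big)\ge(m/2)^{kn}.\tag{3}$$

**Lemma 3.3 (One iteration).** *Under a relative floor, the following hold with positive constants that depend on $c,B,k,n,\Lambda$ but not on $M$.*

*(i) $\mathbb P_j(y_i\in J)\le2k|J|/(c\rho_i)$ for every Borel set $J$.*

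*(ii) $\mathbb P_j\big(\Delta(y)-\Delta(z)\le S/2\big)\ge a_0$.*

*(iii) For each $\varepsilon\in(0,1]$ there are $p_\varepsilon$ and $\delta_\varepsilon$ such that $\rho_i^2\le\delta_\varepsilon R\rho_{\min}$ implies*
$$\mathbb P_j\big(\Delta(y)-\Delta(z)<\varepsilon S,\ |y_i-z_i|\ge2\rho_i\big)\ge p_\varepsilon .$$

*(iv) $\mathbb P_j\big(|\Delta(y)-\Delta(z)|\le\varepsilon S\big)\le C\varepsilon^{1/4}$ for all $\varepsilon\in(0,1]$.*

*Proof.* Part (i) follows from (1) and $l_i\le2/(c\rho_i)$.

For every good point $x$, Taylor's formula gives
$$\tfrac12|x-z|^2-G\le\Delta(x)-\Delta(z)\le G+\tfrac\Lambda2nD^2.\tag{4}$$
Some good point is at distance at least $D/2$ from $z$. Hence
$$S\le G+\tfrac\Lambda2nD^2,\qquad D^2\le8(S+G).\tag{5}$$
We also have
$$R\rho_{\min}\le6(S+G).\tag{6}$$
Indeed, if $\Delta(z)\le T/2$, then $S\ge R^2/2\ge R\rho_{\min}/6$. Otherwise $|\nabla\Delta(z)|\ge R$ by (2), and so $G\ge R\rho_{\min}$.

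(ii) Let $t=\varepsilon/(16\Lambda n)$. Consider the box in which each $y_m$ is displaced from $z_m$, against the sign of $\partial_m\Delta(z)$, by an amount in $[t\rho_m/2,\,t\rho_m]$. If the derivative vanishes, either direction will do.

Within distance $4\rho_m$ of its center, a local kernel has density at least $\varphi(4/c)/(B\rho_m)$. By (3), the box has probability at least
$$p_\varepsilon=\big(t\varphi(4/c)/(4B)\big)^{kn}.$$
On the box, (5) gives
$$\Delta(y)-\Delta(z)\le-\tfrac t2G+\tfrac\Lambda2nt^2D^2\le-\tfrac t2G+\tfrac{\varepsilon t}4(S+G).\tag{7}$$
Taking $\varepsilon=1$ proves (ii), with $a_0=p_1$.

(iii) Change the displacement in coordinate $i$ to lie in $[2\rho_i,3\rho_i]$. The probability is still at least $p_\varepsilon$, and the bound (7) increases by at most $5\Lambda\rho_i^2$. Put $\delta_\varepsilon=\varepsilon t/(120\Lambda)$. By (6), the increase is at most $\frac{\varepsilon t}4(S+G)$. Thus $\Delta(y)-\Delta(z)\le\varepsilon tS/2<\varepsilon S$.

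(iv) Let $A=\{q:|\Delta(q)-\Delta(z)|\le\varepsilon S\}$, which is a subset of $U$. By (1), the law of $y$ is at most $k^n$ times a mixture of product measures $\nu=\prod_mK_{a_m,m}$. It suffices to bound $\nu(A)$ for small $\varepsilon$. Let $s$ be the largest bandwidth among the factors of $\nu$, counting a prior factor as having bandwidth 1.

Suppose first that $s^2\ge\sqrt\varepsilon\,S$. By strong convexity, every line meets $A$ in a set of length at most $4\sqrt{\varepsilon S}$. Integrating first over the coordinate with bandwidth $s$ gives $\nu(A)\le8\sqrt{\varepsilon S}/s\le8\varepsilon^{1/4}$.

Suppose now that $s^2<\sqrt\varepsilon\,S$. Then no factor is a prior, and $D\le s/c$. For small $\varepsilon$, (5) gives $G\ge S/2$. So for some $i$, the number $d=|\partial_i\Delta(z)|$ satisfies $d\rho_i\ge S/(2n)$, and hence
$$d\ge\frac{cS}{2ns}\ge\frac{cs}{2n\sqrt\varepsilon}.$$
On the ball $|q-z|\le d/(2\Lambda)$ we have $|\partial_i\Delta|\ge d/2$. A line in direction $i$ therefore meets the part of $A$ inside this ball in length at most $4\varepsilon S/d$. That part has $\nu$-measure at most
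$$\frac2{c\rho_i}\cdot\frac{4\varepsilon S}d\le\frac{16n\varepsilon}c .$$
Finally, $\int|q-z|\,d\nu\le n(3+1/c)s$. By Markov's inequality, the complement of the ball has measure $O(s/d)=O(\sqrt\varepsilon)$. □

A wide step keeps the bandwidth large only while the new point stays in the good set. We therefore need new points to reach the upper half of the ranking, which is hard when that half is nearly tied. For a good point $x\ne z$, define its relative position
$$u(x)=\frac{\Delta(x)-\Delta(z)}{T-\Delta(z)}\in(0,1],$$
and let $h=\lceil M/2\rceil$.

**Lemma 3.4 (Near ties are rare).** *Assume a relative floor and $M\ge4$. There is $C_1=C_1(c,B,k,n,\Lambda)$ such that, for each $\varepsilon>0$, the iterations with $u(x^h)<\varepsilon$ almost surely have upper density at most $C_1\varepsilon^{1/10}$.*

*Proof.* Put $\beta=1/10$ and $W=\sum_{m=2}^Mu(x^m)^{-\beta}$. Constants in this proof do not depend on $M$.

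For a fixed good point, $u$ is a nonincreasing function of both $T$ and $\Delta(z)$. Both of these decrease over time. Hence *$u(x)$ never decreases while $x$ remains in the good set.*

An admission creates one new term in $W$. It belongs to $y$, or to the former best point if $y$ is a record. Write $e=|\Delta(y)-\Delta(z)|$. Since $S'\le S+e$, the new term is at most $(1+S/e)^\beta$. By Lemma 3.3(iv) and $2\beta<1/4$, this variable has bounded conditional second moment.

Divide time into blocks of length $N=\lceil4M/a_0\rceil$. Let $W_b$ be the value of $W$ at the start of block $b$, and let $Z_b$ be the sum of the terms created during the block. Then $W\le W_b+Z_b$ throughout the block. The conditional $L^2$ norm of $Z_b$ is at most $CN$.

By Lemma 3.3(ii) and Chebyshev's inequality, with conditional probability at least $1/2$ the block contains $M$ iterations at which $\Delta(y)\le(T+\Delta(z))/2$. This level decreases over time. So, on that event, the final threshold is at most the initial value of $(T+\Delta(z))/2$. Every surviving point counted in $W_b$ then has its value of $u$ at least doubled. Therefore
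$$W_{b+1}\le\chi_bW_b+Z_b,$$
where $\chi_b\in\{1,2^{-\beta}\}$, and $\chi_b=2^{-\beta}$ with conditional probability at least $1/2$.

By Minkowski's inequality, $(W_b)$ is bounded in $L^2$. The conditional mean of $W_{b+1}$ is at most $(1-\omega)W_b+CN$, where $\omega=(1-2^{-\beta})/2$. Summing over $b$ and using the martingale law of large numbers, we find that the averages of $W_b$ have upper limit at most $CN/\omega$. Likewise, the averages of $Z_b$ have upper limit at most $CN$. So the time averages of $W$ have upper limit at most $C'M$.

If $u(x^h)<\varepsilon$, then $W\ge(h-1)\varepsilon^{-\beta}\ge M\varepsilon^{-\beta}/4$. The claim follows with $C_1=4C'$. □

**Lemma 3.5 (From drift to rate).** *Assume a relative floor. Let $\alpha,b,C>0$, and let $V_j\ge(R/\rho_{\min})^\alpha$ and $b_j$ be adapted processes such that*
$$\mathbb E_jV_{j+1}\le(1+b_j)V_j+C\sqrt{V_j},\qquad\limsup_j\frac1j\sum_{s<j}b_s\le-b\quad\text{a.s.}\tag{8}$$
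*Then the conclusion of Theorem 3.2 holds.*

*Proof.* The process
$$V_j\exp\Big(-\sum_{s<j}\big(b_s+CV_s^{-1/2}\big)\Big)$$
is a nonnegative supermartingale, so it is almost surely bounded. Since $V_j\ge3^{-\alpha}$, the sums in the exponent are bounded below. Thus the averages of $V_s^{-1/2}$ have lower limit at least $b/C$. As $V_s^{-1/2}\le3^{\alpha/2}$, the iterations with $V_s^{-1/2}\ge b/(2C)$ have lower density at least a constant $f>0$.

At such an iteration $\rho_{\min}\ge\eta R$, where $\eta=(b/(2C))^{2/\alpha}$. Every local kernel then has bandwidth in $[c\eta R,\,3BR]$ and is centered within $\sqrt2R$ of the corresponding coordinate of $q^*$. On the cube of half-side $R/\sqrt{n\Lambda}$ about $q^*$ we have $\Delta\le T/2$. By (3), this cube has probability at least a constant $\delta>0$.

The iterations with $\Delta(y)\le T/2$ therefore have lower density at least $f\delta$. Any $M$ of them halve $T$, so we may take $\kappa=f\delta(\log2)/M$. □

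*Proof of Theorem 3.2(a).* **Choice of constants.** Let $C_2=4k/c$. Choose, in this order:

- $\varepsilon_1\in(0,1]$ with $C_1\varepsilon_1^{1/10}\le1/2$;
- $\gamma=p_{\varepsilon_1}(\log2)/2$ and $\tau=\gamma/8$;
- $\varepsilon_2\in(0,\varepsilon_1]$ with $C_2C_1\varepsilon_2^{1/10}\le\gamma/8$;
- $M_0\ge4$ such that $p_{\varepsilon_2}(M-h)\tau\ge C_2$ for all $M\ge M_0$.

These depend only on $c,B,k,n,\Lambda$. Fix $M\ge M_0$. Later constants may depend on $M$.

**The discounted range.** Let $\rho_i^{(m)}$ be the range of $x^1_i,\dots,x^m_i$, and define
$$\Phi_i=\max_{h\le m\le M}e^{-\tau m}\rho_i^{(m)}.$$
Then $e^{-\tau M}\rho_i\le\Phi_i\le\rho_i$. Let $m_i$ be a maximizing index, and put
$$\xi_i=\log^+\frac{\rho_i}{|y_i-z_i|},\qquad\Gamma_i=\big\{\Delta(y)<\Delta(x^h),\ |y_i-z_i|\ge2\rho_i\big\}.$$

A rejection leaves $\Phi_i$ unchanged. For an admission we have three bounds.

- If $m_i<M$, the former top $m_i$ points lie among the new top $m_i+1$. Hence $\Phi_i'\ge e^{-\tau}\Phi_i$.
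- If $m_i=M$, the new good set contains $y$ and $z$. Hence $\Phi_i'\ge e^{-\xi_i}\Phi_i$.
- On $\Gamma_i$, both $y$ and $z$ lie in the new top $h$. Hence $\Phi_i'\ge2e^{-\tau h}\rho_i\ge2e^{\tau(m_i-h)}\Phi_i$.

In every case $\log(\Phi_i/\Phi_i')\le\zeta_i$, where
$$\zeta_i=\tau+\mathbf 1_{\{m_i=M\}}\,\xi_i-\mathbf 1_{\Gamma_i}\Big(\log2+\mathbf 1_{\{m_i=M\}}(M-h)\tau\Big).$$
Lemma 3.3(i) gives $\mathbb P_j(\xi_i>s)\le C_2e^{-s}$. In particular, $\mathbb E_j\xi_i\le C_2$.

**The drift.** Let $\delta=\min(\delta_{\varepsilon_1},\delta_{\varepsilon_2})$, and call coordinate $i$ *thin* if $\rho_i^2\le\delta R\rho_{\min}$. For a thin coordinate and $\varepsilon\in\{\varepsilon_1,\varepsilon_2\}$, Lemma 3.3(iii) shows that $u(x^h)\ge\varepsilon$ implies $\mathbb P_j(\Gamma_i)\ge p_\varepsilon$. By the choice of $M_0$,
$$\mathbb E_j\zeta_i\le\psi_j:=\tau+C_2\mathbf 1_{\{u(x^h)<\varepsilon_2\}}-2\gamma\,\mathbf 1_{\{u(x^h)\ge\varepsilon_1\}}.$$
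For the other coordinates, $\mathbb E_j\zeta_i\le\tau+C_2\le\psi_j+C_2+2\gamma$. By Lemma 3.4, the averages of $\psi_j$ have upper limit at most $\gamma/8+\gamma/8-\gamma=-3\gamma/4$.

The variables $\zeta_i$ are bounded below and have uniformly exponential upper tails. So for a small enough fixed $\alpha>0$,
$$\mathbb E_je^{\alpha\zeta_i}\le1+\alpha\big(\mathbb E_j\zeta_i+\gamma/8\big).$$
Put $V=\sum_i(R/\Phi_i)^\alpha$, so that $V\ge(R/\rho_{\min})^\alpha$. A coordinate that is not thin satisfies
$$R/\Phi_i\le e^{\tau M}\big(R/(\delta\rho_{\min})\big)^{1/2},$$
so it contributes at most $C\sqrt V$ to $V$. Since $R'\le R$,
$$\mathbb E_jV'\le\big(1+\alpha(\psi_j+\gamma/8)\big)V+C\sqrt V .$$
This is (8) with $b=5\alpha\gamma/8$, and Lemma 3.5 applies. □

*Proof of Theorem 3.2(b).* Here $B\ge c\ge100$. Put
$$v_i=(R/\rho_i)^{1/2},\qquad V=\sum_iv_i,\qquad\theta_i=(\rho_i/|y_i-z_i|)^{1/2},\qquad L=\{\Delta<T\}.$$
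After an admission both $y$ and $z$ are good, so
$$v_i'\le v_i\big(1+(\theta_i-1)\mathbf 1_{\{y\in L\}}\big).$$
By Lemma 3.3(i),
$$\mathbb P_j(|y_i-z_i|\le t\rho_i)\le5^{-k}\,t/5\qquad(t>0).\tag{9}$$
In particular $\mathbb P_j(\theta_i>s)\le s^{-2}$. Hence $\mathbb E_j[\theta_i\mathbf 1_E]\le2\sqrt{\mathbb P_j(E)}$ for every event $E$.

Condition on the coordinates of $y$ other than $y_i$. By independence, this does not change the law of $y_i$. Since $L$ is convex, admission means $y_i\in J$ for an interval $J$. Call $J$ *long* if $|J|\ge6B\rho_i$.

**Long intervals.** Suppose that $J$ is long and contains a point $t_0$ with $|t_0-z_i|\le5\rho_i$. Then $J$ extends at least $3B\rho_i$ to one side of $t_0$. Each local kernel is centered within $6\rho_i$ of $t_0$, so it gives $J$ mass at least $\int_{0.06}^{2.9}\varphi>2/5$. Thus $l_i(J)\ge1/5$, and (1) and (9) give
$$\mathbb P_j\big(|y_i-z_i|\le t\rho_i\ \big|\ y_i\in J\big)\le t/5\qquad(t>0).$$
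If $J$ contains no such $t_0$, this inequality is trivial. So, given admission through a long interval, the mean of $\theta_i$ is at most $2/\sqrt5<0.9$.

**Short intervals.** Let $\pi_i$ be the probability of admission through an interval that is not long. If $y\in L$, moving in coordinate $i$ against the sign of $\partial_i\Delta(y)$ shows that $|J|^2\ge2(T-\Delta(y))/\Lambda$. So admission through a short interval forces $T-\Delta(y)\le C_3\rho_i^2$, where $C_3=18\Lambda B^2$.

Suppose $C_3\rho_i^2\le T/2$. Then (2) gives a coordinate $m$ with $|\partial_m\Delta(y)|\ge R/\sqrt n$. By convexity, $y$ is within $\sqrt nC_3\rho_i^2/R$ of an endpoint of its chord of $L$ in direction $m$. Condition on the coordinates other than $y_m$, apply Lemma 3.3(i), and sum over $m$. This gives
$$\pi_i\le C\rho_i^2/(R\rho_{\min})\le CV^2/v_i^4 .$$
If $C_3\rho_i^2>T/2$, the same bound holds trivially after enlarging $C$. Since also $\pi_i\le1$, we obtain $v_i\sqrt{\pi_i}\le\min(v_i,\,CV/v_i)\le C\sqrt V$.

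**Conclusion.** Admission has probability at least $a_0$ by Lemma 3.3(ii). Therefore
$$\mathbb E_jv_i'\le v_i\big(1-0.1(a_0-\pi_i)+2\sqrt{\pi_i}\big)\le(1-a_0/10)\,v_i+C\sqrt V.$$
Summing over $i$ gives (8) with $\alpha=1/2$ and $b_j=-a_0/10$. □

**Corollary 3.6 (A relative clip).** *Let Assumptions 1–2 hold. Run TPE with equal weights and with nearest-neighbour or Scott bandwidths, each raised to at least $\min(1,c\rho_i)$. Then $Y_j\to r(q^*)$ geometrically, almost surely, in each of these cases:*

*(a) either form, any $c>0$, and $M$ large in terms of $c,k,n,\Lambda$;*

*(b) the univariate form, $c\ge20k5^k$, and $M\ge5$.*

*Proof.* Take $B=\max(1,c)$. In each coordinate, all kernels except possibly the two extreme ones are local. The weight condition of Definition 3.1 therefore holds for $M\ge5$ in the univariate form, and for $M\ge4n+1$ in the multivariate form. Apply Theorem 3.2. □

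**Remark 3.7 (Scope).** Apart from continuity and the uniqueness of the maximizer, nothing is assumed about $r$ away from $q^*$, so it may have any number of local maxima. The proof uses the ranking step only through (1) and, in the univariate form, independence across coordinates. No bound on the ratio $l/g$, of the kind discussed in [1, Remark 3.11], is needed.

**3.2. The published rules without a clip.** Without a floor, the good set may collapse before it reaches $q^*$. The univariate form tolerates this, because it can redraw one coordinate from the prior while nearly copying the others.

**Theorem 3.8 (A dimension-free exponent).** *Let Assumptions 1–2 hold, and let the sampler be univariate. Suppose that for some constant $B\ge1$, at every iteration, each coordinate $i$ has a kernel with*
$$|x^a_i-z_i|\le B\sigma_{a,i}\qquad\text{and}\qquad\sigma_{a,i}\le B\rho_i.\tag{10}$$
*Then there is a constant $C$, which may depend on $n$, such that for every choice of denominators*
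$$\mathbb E\big[r(q^*)-Y_j\big]\le Cj^{-2/k}.$$
*Condition (10) holds for the unclipped Scott rule, and for the unclipped nearest-neighbour rule when $M\ge3$.*

*Proof.* For Scott's rule, use the kernel of $z$. Do the same for the nearest-neighbour rule, unless $z_i$ is extreme. In that case its neighbour is not extreme, and the neighbour's bandwidth lies between its distance to $z_i$ and $\rho_i$. This proves the last claim.

Let $\vartheta=1/(4n\Lambda)$. We first find a point $\tilde z$ that differs from $z$ in at most one coordinate and has $\Delta(\tilde z)\le(1-2\vartheta)T$. If $\Delta(z)\le T/2$, take $\tilde z=z$. Otherwise (2) gives an $i$ with $(\partial_i\Delta(z))^2\ge T/n$. The usual coordinate-descent step $\tilde z_i=z_i-\partial_i\Delta(z)/\Lambda$ then lowers $\Delta$ by at least $2\vartheta T$.

For a small constant $\eta\in(0,1)$, the cube of half-side $\eta R$ about $\tilde z$ lies in $\{\Delta\le(1-\vartheta)T\}$. In an unchanged coordinate, the kernel in (10) has bandwidth at most $3BR$. It therefore gives the corresponding side of the cube mass at least $2\eta\varphi(B+1)/(3B)$. In the changed coordinate, the prior gives the side mass at least $\eta R$. By (1) and independence,
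$$\mathbb P_j\big(\Delta(y)\le(1-\vartheta)T\big)\ge\delta\,T^{k/2}$$
for a constant $\delta>0$.

Put $t_m=(1-\vartheta)^mT_*$. The time spent with $T_j\in(t_{m+1},t_m]$ is dominated by a sum of $M$ geometric variables with success probability $\delta t_{m+1}^{k/2}$. Add these times to the entry time of the local phase. By Minkowski's inequality, the time needed to reach $T_j\le t$ has $L^3$ norm at most $Ct^{-k/2}$, for $0<t\le\max\Delta$. Hence
$$\mathbb P(T_j>t)\le\min\big\{1,\ C(jt^{k/2})^{-3}\big\}.$$
Integrating over $t$ gives $\mathbb ET_j\le Cj^{-2/k}$. □

**3.3. Limits on the rate.**

**Proposition 3.9 (Speed limits).** *Under Assumptions 1–2, the following hold in both forms and for all denominators.*

*(a) For every bandwidth rule, $\liminf_jj^{-1}\log(r(q^*)-Y_j)\ge-2\log(16k)$ almost surely.*

*(b) If all bandwidths are at least a constant $\sigma_0>0$, then for some $C$ and all $\varepsilon>0$,*
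$$\limsup_j\mathbb P\big(r(q^*)-Y_j\le\varepsilon j^{-2/n}\big)\le C\varepsilon^{n/2}.$$

*Proof.* (a) Let $e_j=\min_{s\le j}|q^s_1-q^*_1|$, which is almost surely positive. At distance $d$ from its mean, a normal density of any variance is at most $\varphi(1)/d$. Hence $l_1\le2/e_j$ within distance $e_j/2$ of $q^*_1$. By (1), $\mathbb P_j(e_{j+1}\le te_j)\le4kt$ for $t\le1/2$, and this bound is trivial for larger $t$.

It follows that $\mathbb E_j(e_j/e_{j+1})^{1/2}\le4\sqrt k$. So $e_j^{-1/2}(4\sqrt k)^{-j}$ is a nonnegative supermartingale. The claim follows because the gap is at least $e_j^2/2$ in the local phase.

(b) The density of $y$ is at most $(2k/\sigma_0)^n$. By (2), the set $\{\Delta\le t\}$ has volume $O(t^{n/2})$. The first $j_0$ points have positive gap almost surely, and a union bound over the later points finishes the proof. □

Thus the geometric order in Theorem 3.2 is the best possible. The next result shows that, for fixed $M$, the floor constant cannot be arbitrarily small. It applies in particular to small multiples of Scott's rule.

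**Proposition 3.10 (Sharpness: undersmoothing).** *Let Assumptions 1–2 hold, and fix $M,k,w$ and $B\ge1$. There is $c_1>0$ with the following property. If $c\le c_1$ and $c\rho_i/B\le\sigma_{a,i}\le c\rho_i$ for all $a$ and $i$ at every iteration, then*
$$\limsup_jj^{2/d}\big(r(q^*)-Y_j\big)>0\qquad\text{almost surely},$$
*where*

*(a) $d=1$ for the univariate form with any denominators;*

*(b) $d=k$ for the univariate form with a suitable choice of denominators;*

*(c) $d=n$ for the multivariate form with any denominator.*

*Proof.* See Appendix A. □

These bandwidths satisfy (10). So (b) shows that the exponent in Theorem 3.8 cannot be improved for the class of samplers it covers, and (c) shows that the theorem fails for the multivariate form when $k<n$. The denominator in (b) is constructed for this purpose and is not a kernel estimate.

## 4. Discussion and conclusion

For a good set of fixed size and a nondegenerate maximizer, the lower bound placed on the bandwidth governs the rate of TPE. A bound tied to the box limits it to the exponent of random search. With no bound, the univariate form has a polynomial rate whose exponent does not depend on the dimension. A bound tied to the good set gives geometric convergence, provided the good set or the constant is large enough. This provides an adaptive bandwidth of the kind asked for in [1], and it requires a change to one formula.

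The results have limits. The constants $M_0$ and $1/\kappa$ produced by our proofs are at least exponential in $kn$. We do not claim that $M=25$ with a small $c$ is covered, and we report no experiments. Growing good sets and noisy objectives are not treated.

We also do not determine the exact rate of the unclipped nearest-neighbour rule with its own kernel denominator. Theorem 3.8 and Proposition 3.9 place it between $j^{-2/k}$ and geometric. Closing that gap appears to require an analysis of how the rejected points shape the ranking.

## Appendix A. Proof of Proposition 3.10

The constants $C$ and $p$ below do not depend on $c$, which we take to be small. Let the history also record the mixture component from which each candidate was drawn.

*A block that contracts the good set.* Call an iteration *forced* if each $y_i$ is displaced from $z_i$, against the sign of $\partial_i\Delta(z)$, by an amount in $[\sigma_{1,i},2\sigma_{1,i}]$. By (1), in both forms, $M$ consecutive iterations are all forced with conditional probability at least $p=(w/8)^{knM}$. At a forced iteration,
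$$\Delta(y)-\Delta(z)\le-(c/B)G+2\Lambda nc^2D^2 .$$
Every good point $x$ has $\Delta(x)\ge\Delta(z)$. Combining this with (4) and $c/B\le1$ gives
$$\Delta(x)-\Delta(z)\ge(c/B)\big(\tfrac12|x-z|^2-G\big).$$
Hence $y$ is better than every good point with $|x-z|^2>4\Lambda nBcD^2$.

Consider $M$ forced iterations starting from the values $z^0$ and $D_0$. For small $c$, we have $D\le2D_0$ throughout, and all new points lie within $4McD_0$ of $z^0$ in each coordinate. An old point farther than $C\sqrt cD_0$ from $z^0$ is beaten by every new point for as long as it remains good. It has therefore left the good set after $M$ iterations. So a forced block multiplies $D$ by at most $C\sqrt c$.

*Collapse occurs infinitely often.* Suppose that $D_j>c^{1/4}R_j$ for all large $j$. Across a forced block we then have
$$R_{j+M}\le c^{-1/4}D_{j+M}\le3Cc^{1/4}R_j .$$
Forced blocks have lower density at least $p$, and $R$ is nonincreasing. For small $c$ this contradicts Proposition 3.9(a). So, almost surely, $D_j\le c^{1/4}R_j$ infinitely often.

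*A collapsed good set stays in place.* Start from such an iteration, with values $D_0$ and $R_0$, and count time $t$ from there. Call an iteration an *escape* if $y$ is admitted and some coordinate of $y$ was drawn from the prior. Let $\tilde D_t$ equal $D_t$ before the first escape, and zero afterwards.

If $y$ is admitted before the first escape, let $o_t$ be its distance, in the maximum norm, from the bounding box of the good set. Otherwise let $o_t=0$. Summing the kernel displacements of all candidate coordinates gives
$$\mathbb E_to_t\le3nkc\,\tilde D_t,\qquad\tilde D_{t+1}\le\tilde D_t+o_t .$$
Separating the event that the next $M$ iterations are forced, we obtain for small $c$
$$\mathbb E_t\tilde D_{t+M}\le\big(1-p+C\sqrt c\big)\tilde D_t\le(1-p/2)\tilde D_t .$$
Consequently
$$\sum_t\mathbb Eo_t\le CcD_0,\qquad\sum_t\mathbb E\sqrt{\tilde D_t}\le C\sqrt{D_0}.\tag{11}$$

By Markov's inequality, $\sum_to_t\le D_0$ with probability at least $3/4$. On this event, until the first escape, the good set stays within $2\sqrt nc^{1/4}R_0$ of the initial worst point. By (2), that point is at distance at least $R_0\sqrt{2/\Lambda}$ from $q^*$. For small $c$, the gap therefore remains at least $R_0^2/(4\Lambda)$ until the first escape.

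*Escapes are rare.* We claim that the conditional probability of a first escape at time $t$ is at most
$$C\Big(R_0^d+\sqrt{\tilde D_t}\Big).\tag{12}$$
In case (a), some prior candidate must fall within $\sqrt2R_0$ of $q^*_i$ for some $i$. This has probability at most $6nkR_0$. In case (c), a prior candidate must do so in all coordinates, which has probability at most $k(6R_0)^n$.

For case (b), define $s_i(v)=2$ if $|v-z_i|\le\sqrt{\rho_i}$, and $s_i(v)=|v-z_i|$ otherwise. Take $g_i$ proportional to $l_i/s_i$, so that candidates are ranked by $s_i$. An escape through coordinate $i$ requires one of two events.

- A prior candidate falls within $\sqrt{\rho_i}$ of $z_i$. This has probability at most $4k\sqrt{\rho_i}$.
- The selected value lies in $J=\{v:\sqrt{\rho_i}<|v-z_i|\le3R\}$. Every point outside $J$ has a higher score, so all $k$ candidates must lie in $J$. The prior bound and Markov's inequality give $l_i(J)\le12R+4\sqrt{\rho_i}$. This event therefore has probability at most $(12R+4\sqrt{\rho_i})^k$.

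This proves (12).

*Conclusion.* Let $N=\lfloor1/(8CR_0^d)\rfloor$, with $C$ as in (12). Since $R_j\to0$, if the starting iteration $j$ is late enough then $N\ge1$, and (11) and (12) show that an escape within $N$ iterations has probability at most $1/4$. So, with conditional probability at least $1/2$,
$$r(q^*)-Y_{j+N}\ge\frac{R_0^2}{4\Lambda}\ge c'N^{-2/d}\ge c'(j+N)^{-2/d}$$
for a constant $c'>0$. Repeat the argument at the first collapse after time $j+N$, and so on. By Lévy's conditional Borel–Cantelli lemma [16], the displayed event occurs infinitely often almost surely. □
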